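\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,hyperref}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\PD}{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{The conditional deviance test is the only admissible two-sided similar test for a Gaussian graphical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimality of the sample partial correlation test comes from the symmetry of its null distribution. We ask which tests of a whole concentration graph preserve this symmetry. A test is called two-sided if, for each missing edge with zero partial correlation, the sample partial correlation stays symmetric given the decision. We consider tests based on the sample covariance matrix, against the saturated model, with more observations than variables. For every graph, the two-sided tests are exactly the functions of the deviance and the null sufficient statistic, and the conditional deviance test is the only one that is similar and admissible. For conditional independence of two groups of variables given the rest, Wilks' test is uniformly most powerful among two-sided similar tests. For a non-decomposable graph, the conditional deviance test is biased and the class has no uniformly most powerful member, except possibly at isolated significance levels.
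\end{abstract}

\begin{keyword}
Gaussian graphical model \sep Sample partial correlation \sep Tests of Neyman structure \sep Admissibility \sep Wilks' lambda \sep Ergodicity.
\end{keyword}

\end{frontmatter}

\section{Introduction.}

Consider a Gaussian vector $X=(X_1,\ldots,X_N)$ and a graph $G$ on its coordinates. The graphical model of $G$ asserts that $X_i$ and $X_j$ are conditionally independent, given the other coordinates, whenever the edge $\{i,j\}$ is missing \cite{Dempster}, \cite{Lauritzen}. If one edge is missing and there are $n>N$ observations, the choice of a test is settled. Koldanov, Koldanov, Kalyagin and Pardalos \cite{KKKP} proved that the sample partial correlation test is uniformly most powerful unbiased (UMPU). Their proof rests on a symmetry. With the other sample covariances fixed, $s_{i,j}$ ranges over an interval, and its null distribution is symmetric about the midpoint.

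If several edges are missing, there are many exact tests. Examples are Wilks' test and the trace and largest root tests for two groups of variables \cite{Anderson}, directional tests for decomposable graphs \cite{DRS}, and Monte Carlo tests with an arbitrary statistic \cite{LLTH}. A test of the whole graph is often followed by an inspection of the individual edges, and its outcome can distort the distributions of their sample partial correlations. Which tests of $G$ preserve the symmetry found in \cite{KKKP}, and is one of them best?

We call a test \emph{two-sided} if, for each missing edge whose partial correlation is zero, the sample partial correlation remains symmetric given the decision. We call the test \emph{centered} if only the conditional mean is required to remain zero. For tests based on the sample covariance matrix, with $n>N$ and the saturated model as the alternative, we prove the following.
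\begin{enumerate}
\item For every graph, a test is two-sided if and only if it is a function of the deviance and the null sufficient statistic.
\item For every graph and level, exactly one similar test is admissible and centered. It is the deviance test with critical value computed given the null sufficient statistic.
\item For conditional independence of two groups of variables given the rest, Wilks' test is uniformly most powerful (UMP) among two-sided similar tests.
\item If $G$ is not decomposable, then at all levels, except possibly isolated ones, no test is at once unbiased, admissible and centered, and no UMP two-sided similar test exists.
\end{enumerate}

We have not found this question in the literature. The closest finite-sample results concern independence of groups of variables, where the likelihood ratio test is unbiased \cite{Narain} and admissible \cite{KS}. The second result gives admissibility for an arbitrary graph, by means of the prior distributions of \cite{KS}, and adds uniqueness. Reduction by linear invariance is studied in \cite{DKZ}. It does not single out the deviance, since for two groups it retains all canonical correlations. The tests of \cite{KKKP} are combined into an optimal unbiased selection procedure in \cite{KKKP2}, and inference after a given overall test is developed in \cite{FST}, \cite{HMC}, \cite{MWK}. Here the overall test is the unknown.

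The first result is an ergodic theorem for the maps that reverse the sign of one sample partial correlation. For $3\times3$ correlation matrices these maps are the Vieta involutions of a Markoff surface. Their ergodicity goes back to Goldman \cite{Goldman}; see also \cite{CDM}. We borrow from that work the idea of composing two involutions to obtain an irrational rotation, and we carry it out for any $N$ and any set of missing edges.

Section \ref{sec:notation} fixes the notation and states the problem. Section \ref{sec:reflections} describes all two-sided tests. Admissibility is treated in Section \ref{sec:admissible}, the UMP property in Section \ref{sec:ump}, and unbiasedness in Section \ref{sec:unbiased}.

\section{Basic notations and problem statement.}\label{sec:notation}

Let $x(1),\ldots,x(n)$ be independent observations from $N(\mu,\Sigma)$, where $n>N\geq2$, and write $\Theta=\Sigma^{-1}=(\sigma^{i,j})$. We omit the factor $1/n$ from the sample covariances and put
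$$
S=(s_{i,j})=\sum_{t=1}^n(x(t)-\overline x)(x(t)-\overline x)^T,\qquad D=\det S .
$$
On the cone $\PD$ of positive definite matrices, $S$ has the Wishart density
\begin{equation}\label{wishart}
\mathrm{const}\cdot(\det\Theta)^{(n-1)/2}D^K\exp(-\tfrac12\tr\Theta S),\qquad K=\frac{n-N-2}{2}.
\end{equation}
Null sets are taken with respect to Lebesgue measure. For sets of indices, $S_{AB}$ is a submatrix and $S_{AB\cdot C}=S_{AB}-S_{AC}S_{CC}^{-1}S_{CB}$.

Let $F\neq\emptyset$ be the set of edges missing from $G$. For $e=\{i,j\}$ we write $s_e=s_{i,j}$, $\sigma^e=\sigma^{i,j}$ and $\partial_e=\partial/\partial s_e$. Put $S_F=(s_e)_{e\in F}$. Let $S_G$ be the collection of the other entries, including the diagonal, and let $S_{-e}$ be the collection of all entries except $s_e$. The individual hypotheses are $h_e:\sigma^e=0$. The problem is to test
$$
H_G:\ \sigma^e=0\mbox{ for all }e\in F\quad\mbox{ vs }\quad\sigma^e\neq0\mbox{ for some }e\in F .
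$$

As in \cite{KKKP}, a test is a measurable function $\varphi:\PD\to[0,1]$. Tests that agree almost everywhere (a.e.) are identified. Fix a level $0<\alpha<1$. A test is \emph{similar} if $E_\Theta\varphi=\alpha$ on $H_G$. It is \emph{unbiased} if $E_\Theta\varphi\leq\alpha$ on $H_G$ and $E_\Theta\varphi\geq\alpha$ elsewhere. A test $\psi$ is \emph{at least as good} as $\varphi$ if $E_\Theta\psi\leq E_\Theta\varphi$ on $H_G$ and $E_\Theta\psi\geq E_\Theta\varphi$ elsewhere. If no such $\psi$ makes one of these inequalities strict, $\varphi$ is \emph{admissible}.

The statistic $S_G$ is sufficient and complete under $H_G$, and so is $S_{-e}$ under $h_e$ (\cite{LR}, Ch.~4). We denote the corresponding null conditional expectations by $E_0(\cdot\,|S_G)$ and $E_0(\cdot\,|S_{-e})$. Similar tests are those of Neyman structure, $E_0(\varphi|S_G)=\alpha$. Unbiased tests are similar, because power functions are continuous.

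\medskip\noindent
{\bf Definition.} A test $\varphi$ is \emph{two-sided} if for each $e\in F$, each $\Theta$ with $\sigma^e=0$, and each bounded measurable odd function $g$,
\begin{equation}\label{definition}
E_\Theta[\varphi\,g(r^e)]=0 .
\end{equation}
Here $r^e$ is the sample partial correlation of the pair $e$ given all other variables. The test is \emph{centered} if (\ref{definition}) is required only for $g(r)=r$.

\medskip
Since $r^e$ is symmetric under $h_e$, these are the properties described in the introduction. They are imposed on all of $h_e$, whether or not the other hypotheses $h_f$ are true. If $F=\{e\}$, a similar test is centered exactly when it satisfies the unbiasedness equation used in \cite{KKKP}.

We now define the conditional deviance test. Let $\epsilon_1,\ldots,\epsilon_N$ be the standard basis and $\Delta_{i,j}=\epsilon_i\epsilon_j^T+\epsilon_j\epsilon_i^T$. With $P=S^{-1}=(p_{i,j})$, $e=\{i,j\}$ and $f=\{k,l\}$,
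\begin{equation}\label{derivatives}
\partial_e\ln D=2p_{i,j},\qquad
-\partial_e\partial_f\ln D=\tr(P\Delta_eP\Delta_f)=2(p_{i,k}p_{j,l}+p_{i,l}p_{j,k}).
\end{equation}
For fixed $S_G$, the values of $S_F$ with $S\in\PD$ form a bounded open convex set, which we call a \emph{fibre}. On the fibre $\ln D$ has a negative definite Hessian and tends to $-\infty$ at the boundary. Hence it has one critical point $\hat S$, its maximum. This point depends smoothly on $S_G$ and is characterized by $(\hat S^{-1})_e=0$ for $e\in F$. The matrix $\hat S/n$ is the maximum likelihood estimate of $\Sigma$ under $H_G$ \cite{Dempster}, and the deviance is $-n\ln\Lambda$, where
$$
\Lambda=\det S/\det\hat S .
$$
For $0<\lambda<1$, the level set $\{\Lambda=\lambda\}$ in a fibre is the smooth boundary of a compact convex body. It is connected when $|F|\geq2$.

By (\ref{wishart}), the conditional density of $S_F$ given $S_G$ is proportional to
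\begin{equation}\label{conditional}
D^K\exp\Big(-\sum_{e\in F}\sigma^es_e\Big).
\end{equation}
Thus the null conditional distribution function of $\Lambda$ is continuous and strictly increasing on $(0,1)$. Let $\lambda_\alpha(S_G)$ be its $\alpha$-quantile, and put $d_\alpha=\lambda_\alpha\det\hat S$. The \emph{conditional deviance test} is
\begin{equation}\label{deviance}
\varphi_G=\left\{\begin{array}{ll}
1,&D<d_\alpha(S_G),\\
0,&\mbox{otherwise.}
\end{array}\right.
\end{equation}
It is similar by construction.

\section{Two-sided tests and reflections.}\label{sec:reflections}

Let $e=\{i,j\}$ and let $R$ be the set of the other indices. Define three functions of $S_{-e}$:
$$
a_e=S_{iR}S_{RR}^{-1}S_{Rj},\qquad b_e=(S_{ii\cdot R}S_{jj\cdot R})^{1/2},\qquad D_e=b_e^2\det S_{RR}.
$$
Taking the Schur complement of $S_{RR}$ gives
\begin{equation}\label{line}
s_e=a_e+b_er^e,\qquad D=D_e\,(1-(r^e)^2).
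\end{equation}
For every $\Theta$, the conditional density of $r^e$ given $S_{-e}$ is therefore proportional to
\begin{equation}\label{beta}
(1-r^2)^K\exp(-\sigma^eb_er),\qquad -1<r<1 .
\end{equation}
At $\sigma^e=0$ this is the symmetric beta distribution of \cite{KKKP}.

The \emph{reflection} $\tau_e$ replaces $s_e$ by $2a_e-s_e$ and keeps $S_{-e}$. It is a real analytic involution of $\PD$ that reverses the sign of $r^e$ and preserves $D$ and Lebesgue measure. In general it changes the other sample partial correlations.

Part (c) of the next statement says that the two-sided tests are those after which the optimal test of an edge still rejects for large $|r^e|$. Conditioning on the decision is the approach of \cite{FST}.

\medskip\noindent
{\bf Proposition:} {\it The following properties of a test $\varphi$ are equivalent.
\begin{itemize}
\item[(a)] It is two-sided.
\item[(b)] $\varphi\circ\tau_e=\varphi$ a.e.\ for each $e\in F$.
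\item[(c)] For each $e\in F$, almost every $S_{-e}$, and each decision of $\varphi$ with positive conditional probability, the UMPU test of $h_e$ given $S_{-e}$ and that decision has, at every level, a rejection region of the form $|r^e|>c$.
\end{itemize}}

\noindent
{\it Proof:} For fixed $S_{-e}$, regard $\varphi$ as a function $w(r)$ of $r=r^e$. Under (a), completeness gives $\int w(r)r^{2k+1}(1-r^2)^Kdr=0$ for all $k\geq0$ and almost every $S_{-e}$. By the Weierstrass theorem the odd part of $w$ vanishes, which is (b). The converse follows from (\ref{beta}).

Given $S_{-e}$ and the decision, $r^e$ follows a one-parameter exponential family. Its null density $f_0$ is proportional to $w(r)(1-r^2)^K$ or to $(1-w(r))(1-r^2)^K$. Let $\overline r$ be the mean of $f_0$. The test with acceptance interval $[-c,c]$ is UMPU at its own size if and only if (\cite{LR}, Section 4.2)
\begin{equation}\label{selective}
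\int_{-c}^c(r-\overline r)f_0(r)\,dr=0 .
\end{equation}
This holds for even $w$, so (b) implies (c).

Under (c), equation (\ref{selective}) holds for all $c$ and both decisions. We may assume that both decisions have positive probability, since otherwise $w$ is constant. If $\overline r\neq0$, then (\ref{selective}) forces $f_0=0$ a.e.\ on $|r|<|\overline r|$. The two conditional means average to zero. So if one of them were nonzero, both would be, and both $w$ and $1-w$ would vanish near $0$. Hence $\overline r=0$, and differentiation of (\ref{selective}) gives $w(c)=w(-c)$ a.e. \hfill$\Box$

\medskip\noindent
{\bf Theorem 1:} {\it Let $G$ be any incomplete graph. A bounded measurable function $u$ on $\PD$ satisfies $u\circ\tau_e=u$ a.e.\ for all $e\in F$ if and only if it equals a.e.\ a function of $(S_G,\det S)$. In particular, for $n>N$ the two-sided tests are exactly the tests that depend only on $(S_G,\Lambda)$.}

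\medskip\noindent
{\it Proof:} The reflections preserve $S_G$ and $D$, which gives one direction. If $|F|=1$, the other follows from (\ref{line}). For $|F|\geq2$ we first examine two reflections at a time.

\medskip\noindent
{\bf Lemma 1:} {\it For distinct pairs $e$ and $f$, the periodic points of $T=\tau_e\circ\tau_f$ form a null set in $\PD$.}

\medskip\noindent
{\it Proof of Lemma 1:} Suppose not. Then some iterate $T^m$, $m\geq1$, is the identity on a set of positive measure. Since $T$ is real analytic and $\PD$ is connected, $T^m$ is the identity on $\PD$.

Write $e=\{i,j\}$ and $f=\{k,l\}$. Take $P\in\PD$ with unit diagonal and $p_{i,j}=p_{k,l}=0$. Both reflections fix $S=P^{-1}$. Consider the plane through $S$ in which only $s_e$ and $s_f$ vary, with increments $x$ and $y$. By (\ref{derivatives}),
$$
\ln D=\mathrm{const}-(x^2+2\gamma xy+y^2)+O(|x|^3+|y|^3),\qquad\gamma=p_{i,k}p_{j,l}+p_{i,l}p_{j,k}.
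$$
The midpoint $a_e$ solves $\partial_e\ln D=0$, so $\partial_fa_e=-\gamma$ at $S$. Likewise $\partial_ea_f=-\gamma$. The differential of $T$ on this plane is therefore
$$
\begin{pmatrix}-1&-2\gamma\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-2\gamma&-1\end{pmatrix},
$$
with trace $4\gamma^2-2$. Its eigenvalues are $m$-th roots of unity, so $\gamma$ can take only finitely many values as $P$ varies.

If $e$ and $f$ share a vertex, say $k=i$, the matrix $P=I+t\Delta_{j,l}$ gives $\gamma=t$. If they are disjoint, $P=I+t(\Delta_{i,k}+\Delta_{j,l})$ gives $\gamma=t^2$. In both cases every $|t|<1$ is allowed, a contradiction. \hfill$\Box$

\medskip\noindent
{\bf Lemma 2:} {\it If a bounded measurable $u$ is a.e.\ invariant under $\tau_e$ and $\tau_f$, then $V_{e,f}u=0$ in the sense of distributions, where}
$$
V_{e,f}=(\partial_fD)\,\partial_e-(\partial_eD)\,\partial_f .
$$

\noindent
{\it Proof of Lemma 2:} In each plane where only $s_e$ and $s_f$ vary, $V_{e,f}$ is the Hamiltonian vector field of $D$. Inside $\PD$ it vanishes only at the maximum of $D$ on that plane. Every other level set is a smooth closed curve, and hence a single periodic trajectory. So the flow $\Phi_t$ of $V_{e,f}$ is defined on $\PD$ for all $t$. It preserves Lebesgue measure, because $V_{e,f}$ has zero divergence.

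On each plane, $\tau_e$ and $\tau_f$ preserve $D$ and have Jacobian $-1$. Each of them therefore takes $V_{e,f}$ to $-V_{e,f}$. It follows that $T$ commutes with the flow and maps each level curve to itself. In the time parameter, $T$ is thus a rotation of the curve, as is familiar for the maps of \cite{QRT}. By Lemma 1, the rotation of the curve through $S$ is irrational for almost every $S$.

By Fubini's theorem, for almost every $S$ the equality $u\circ T=u$ holds at $\Phi_tS$ for almost all $t$. Irrational rotations are ergodic. Hence $t\mapsto u(\Phi_tS)$ is a.e.\ constant for almost every $S$. For a smooth $\chi$ with compact support in $\PD$, the function
$$
t\mapsto\int u(\Phi_tS)\chi(S)\,dS=\int u(S)\chi(\Phi_{-t}S)\,dS
$$
is then smooth and a.e.\ constant. Differentiating at $0$ gives $\int u\,V_{e,f}\chi\,dS=0$. \hfill$\Box$

\medskip
We can now finish the proof of Theorem 1. Put $z=(S_G,D)$. The set $U=\{S:S\neq\hat S\}$ is open and has full measure. At each of its points $\partial_eD\neq0$ for some $e\in F$. Near that point, $z$ and $y_f=s_f$, $f\in F\setminus\{e\}$, are smooth coordinates, and in these coordinates
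$$
V_{e,f}=-(\partial_eD)\,\frac{\partial}{\partial y_f}.
$$
By Lemma 2, $u$ is a.e.\ a function of $z$ alone on a coordinate box around the point.

Cover $U$ by countably many such open boxes $U_k$, with $u=g_k(z)$ a.e.\ on $U_k$. By Fubini's theorem, $g_k=g_l$ a.e.\ on the open set $z(U_k\cap U_l)$. Discard the null set of values of $z$ at which one of these equalities fails. For each remaining value, the corresponding level set is connected. Any two boxes meeting it are therefore joined by a finite chain of boxes whose consecutive intersections meet it. Hence all the $g_k$ defined at this value agree. They define one measurable function $g$ with $u=g(z)$ a.e. \hfill$\Box$

\section{The admissible centered similar test.}\label{sec:admissible}

For admissible tests the condition on the means is already enough to determine the test.

\medskip\noindent
{\bf Theorem 2:} {\it Let $G$ be any incomplete graph, $n>N$ and $0<\alpha<1$.
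\begin{itemize}
\item[(a)] Any test at least as good as $\varphi_G$ equals $\varphi_G$. In particular, $\varphi_G$ is admissible.
\item[(b)] The test $\varphi_G$ is two-sided, and it is the only admissible centered similar test of level $\alpha$.
\end{itemize}}

\noindent
{\it Proof:} (a) We first check that, at $\Theta=I$,
\begin{equation}\label{finite}
E_I\,d_\alpha^{-1/2}<\infty .
\end{equation}
Fix $e\in F$ and choose $\varepsilon>0$ with $P_I(1-(r^e)^2<\varepsilon)\leq\alpha/2$. By (\ref{beta}), $r^e$ is independent of $S_G$. So (\ref{line}) and Markov's inequality give
$$
\frac\alpha2\leq P_I(D_e<d_\alpha/\varepsilon\mid S_G)\leq(d_\alpha/\varepsilon)^{1/2}E_I(D_e^{-1/2}\mid S_G).
$$
By the Bartlett decomposition, $D_e=S_{ii\cdot R}S_{jj\cdot R}\det S_{RR}$ is a product of independent chi-square variables, each with at least $n-N+1\geq2$ degrees of freedom. Thus $E_ID_e^{-1/2}<\infty$, and (\ref{finite}) follows.

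Let $\psi$ be at least as good as $\varphi_G$. Write $g=\psi-\varphi_G$, with positive and negative parts $g^+$ and $g^-$. By continuity, $E_\Theta g\geq0$ for all $\Theta$, with equality on $H_G$. Completeness gives
\begin{equation}\label{parts}
E_0(g^+|S_G)=E_0(g^-|S_G).
\end{equation}
Following \cite{KS}, take $\Theta=I+\eta\eta^T$. By (\ref{wishart}),
$$
E_I[g^-\exp(-\eta^TS\eta/2)]\leq E_I[g^+\exp(-\eta^TS\eta/2)].
$$
The integral of $\exp(-\eta^TS\eta/2)$ over $\eta\in\mathbb R^N$ is $(2\pi)^{N/2}D^{-1/2}$. Moreover, $g^+$ vanishes where $D<d_\alpha$. Tonelli's theorem, (\ref{parts}) and (\ref{finite}) now give
$$
E_I[g^-D^{-1/2}]\leq E_I[g^+D^{-1/2}]\leq E_I[g^+d_\alpha^{-1/2}]=E_I[g^-d_\alpha^{-1/2}]<\infty .
$$
But $D^{-1/2}>d_\alpha^{-1/2}$ wherever $g^->0$. Hence $g^-=0$ a.e., and $g^+=0$ a.e.\ by (\ref{parts}).

(b) The test $\varphi_G$ is two-sided by Theorem 1. Let $\varphi$ be admissible, centered and similar, and fix $e\in F$. We improve $\varphi$ conditionally on $S_{-e}$, in the manner of \cite{MT}, by using the partial correlation test. Put
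$$
\psi=\mathbf 1\{|r^e|>c(S_{-e})\},
$$
where $c\in[0,1]$ is chosen so that $E_0(\psi|S_{-e})=E_0(\varphi|S_{-e})$. Since $\varphi$ is centered, completeness gives $E_0(\varphi r^e|S_{-e})=0$. For almost every $S_{-e}$ we therefore have
$$
\int(\psi-\varphi)\,l(r)(1-r^2)^Kdr=0
$$
for all affine functions $l$.

If $c$ is $0$ or $1$, then $\psi=\varphi$ for almost all $r$. Otherwise take $\theta\neq0$, and let $l$ agree with $\exp(\theta r)$ at $r=\pm c$. The difference $\exp(\theta r)-l(r)$ is negative for $|r|<c$ and positive for $|r|>c$. Consequently
$$
\int(\psi-\varphi)\exp(\theta r)(1-r^2)^Kdr\geq0,
$$
with equality only if $\psi=\varphi$ for almost all $r$. By (\ref{beta}), the two tests have equal power when $\sigma^e=0$. When $\sigma^e\neq0$, the power of $\psi$ is strictly larger unless $\psi=\varphi$ a.e. Admissibility forces $\varphi=\psi$.

Thus $\varphi$ is invariant under every $\tau_e$, $e\in F$, and Theorem 1 gives $\varphi=v(S_G,D)$ for some function $v$. Fix one $e\in F$. By (\ref{line}) and the equality $\varphi=\psi$, for almost every $S_{-e}$ the function $v(S_G,\cdot)$ is a.e.\ on $(0,D_e)$ the indicator of an initial interval. For fixed $S_G$, the function $D_e$ is continuous and equals $\det\hat S$ at $\hat S$. So, for almost every $S_G$, the same description holds on all of $(0,\det\hat S)$. Finally, $E_0(\varphi|S_G)=\alpha$ identifies the interval as $(0,d_\alpha)$. \hfill$\Box$

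\section{Uniformly most powerful two-sided test for conditional independence.}\label{sec:ump}

Split the indices into disjoint sets $A,B,C$, where $1\leq p=|A|\leq q=|B|$ and $C$ may be empty. Let $F$ consist of all pairs with one vertex in $A$ and one in $B$. Then $H_G$ states that $X_A$ and $X_B$ are conditionally independent given $X_C$. Put
$$
Z=S_{AA\cdot C}^{-1/2}\,S_{AB\cdot C}\,S_{BB\cdot C}^{-1/2}.
$$
For fixed $S_G$ this is an invertible affine function of $S_F$. It maps the fibre onto the set $\mathcal B$ of $p\times q$ matrices for which $I-ZZ^T$ is positive definite, and $\Lambda=\det(I-ZZ^T)$ is Wilks' statistic. By (\ref{conditional}), the conditional density of $Z$ is proportional to
\begin{equation}\label{block}
\Lambda^K\exp(\tr M^TZ),\qquad M=-S_{AA\cdot C}^{1/2}\,\Theta_{AB}\,S_{BB\cdot C}^{1/2}.
\end{equation}
Under $H_G$ it does not involve $S_G$. Hence $\lambda_\alpha$ is constant and $\varphi_G$ is Wilks' test. For $p=q=1$ it is the sample partial correlation test.

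\medskip\noindent
{\bf Theorem 3:} {\it Let $n>N$ and $0<\alpha<1$. For testing conditional independence of $X_A$ and $X_B$ given $X_C$, Wilks' test is UMP among two-sided similar tests of level $\alpha$.}

\medskip\noindent
{\it Proof:} We show that the likelihood ratio of $\Lambda$ is monotone for every $M$. Let $f_M(t)$ be the density of the image of the measure $\exp(\tr M^TZ)\,dZ$ on $\mathcal B$ under $t=-\ln\Lambda$. Set $f_M(t)=0$ for $t\leq0$.

\medskip\noindent
{\bf Lemma 3:} {\it For every real $p\times q$ matrix $M$, the ratio $f_M/f_0$ has a nondecreasing version on $(0,\infty)$.}

\medskip\noindent
{\it Proof of Lemma 3:} If $q=1$, the ratio is $\cosh(M\sqrt{1-\exp(-t)})$. Let $q\geq2$.

For a partition $\kappa=(k_1,\ldots,k_p)$, let $C_\kappa$ be the zonal polynomial. It is nonnegative on matrices with nonnegative eigenvalues. Put
$$
(a)_\kappa=\prod_{i=1}^p\prod_{j=0}^{k_i-1}\Big(a-\frac{i-1}{2}+j\Big).
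$$
We use two classical formulas (\cite{Muirhead}, Theorems 7.4.1 and 7.2.10). For the normalized Haar measure on the orthogonal group $O(q)$,
\begin{equation}\label{james}
\int\exp(\tr M^TZO)\,dO=\sum_\kappa\frac{C_\kappa(\frac14MM^TZZ^T)}{|\kappa|!\,(q/2)_\kappa}.
\end{equation}
For $a,b>(p-1)/2$ and symmetric $Y$,
\begin{equation}\label{constantine}
\int C_\kappa(YU)(\det U)^{a-\frac{p+1}2}\det(I-U)^{b-\frac{p+1}2}dU
=\frac{(a)_\kappa\,\Gamma_p(a)\Gamma_p(b)}{(a+b)_\kappa\,\Gamma_p(a+b)}\,C_\kappa(Y),
\end{equation}
where $\Gamma_p$ is the multivariate gamma function and the integral is over $p\times p$ matrices with $U$ and $I-U$ positive definite.

For $\beta\geq0$, the Laplace transform of $f_M$ is
$$
L_M(\beta)=\int_{\mathcal B}\Lambda^\beta\exp(\tr M^TZ)\,dZ .
$$
Replace $Z$ by $ZO$, average over $O$, and apply (\ref{james}). The image of $dZ$ under $U=ZZ^T$ is a constant multiple of $(\det U)^{(q-p-1)/2}dU$. All terms are nonnegative, so we may integrate termwise. Formula (\ref{constantine}) with $a=q/2$ and $b=\beta+(p+1)/2$ gives
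\begin{align}
L_0(\beta)&=\mathrm{const}\cdot\prod_{i=1}^p\frac{\Gamma(\beta+\frac{i+1}2)}{\Gamma(\beta+\frac{i+q+1}2)},\label{L0}\\
L_M(\beta)&=L_0(\beta)\sum_\kappa\frac{C_\kappa(\frac14MM^T)}{|\kappa|!\,(\beta+\frac{p+q+1}2)_\kappa}.\label{LM}
\end{align}

By (\ref{L0}), $f_0$ is a multiple of the convolution of the functions
$$
\exp(-(i+1)t/2)\,(1-\exp(-t))^{q/2-1}\,\mathbf 1\{t>0\},\qquad i=1,\ldots,p .
$$
They are log-concave because $q\geq2$. Convolution preserves log-concavity, so $f_0$ is log-concave. It is also positive on $(0,\infty)$.

Each term of the series in (\ref{LM}) is a nonnegative constant times a product of factors $1/(\beta+c)$ with $c>0$. The series converges at $\beta=0$, since $L_M(0)$ is finite. It is therefore the Laplace transform of a finite positive measure $\nu$ on $[0,\infty)$. Thus $f_M=f_0*\nu$, and
$$
\frac{f_M(t)}{f_0(t)}=\int\frac{f_0(t-s)}{f_0(t)}\,\nu(ds).
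$$
By log-concavity, the integrand is nondecreasing in $t>0$ for every $s\geq0$. \hfill$\Box$

\medskip
Let $\varphi$ be a two-sided similar test. By Theorem 1 it is a function of $(S_G,t)$, and its conditional size given $S_G$ is $\alpha$. Fix an alternative and condition on $S_G$. By (\ref{block}), the likelihood ratio of $t$ is a constant times $f_M(t)/f_0(t)$, as the factor $\Lambda^K$ cancels. By Lemma 3 and the Neyman--Pearson lemma, $\varphi_G$ has conditional power at least that of $\varphi$. Averaging over $S_G$ proves the theorem. \hfill$\Box$

\medskip
Theorem 3 does not compare Wilks' test with the trace and largest root tests. For $p\geq2$ those tests are not functions of $(S_G,\Lambda)$. By Theorem 1, each of them makes some sample partial correlation asymmetric, given the decision, at a parameter point where the true partial correlation is zero.

\section{Unbiasedness and decomposable graphs.}\label{sec:unbiased}

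A graph is \emph{decomposable} if it has no chordless cycle of length at least four. Part (a) below follows from the classical stepwise argument of \cite{Narain}; see \cite{Lauritzen} for the null distribution. We include it because part (b) uses it.

\medskip\noindent
{\bf Theorem 4:} {\it Let $G$ be an incomplete graph and $n>N$.
\begin{itemize}
\item[(a)] If $G$ is decomposable, then $\varphi_G$ is the likelihood ratio test and is unbiased at every level.
\item[(b)] If $G$ is not decomposable, the levels at which $\varphi_G$ is unbiased have no accumulation point in $(0,1)$. At every other level, no test is at once unbiased, admissible and centered, and no UMP two-sided similar test exists.
\end{itemize}}

\noindent
{\it Proof:} (a) Number the vertices so that the set $\pi(i)$ of earlier neighbours of each vertex $i$ is complete. Then \cite{Lauritzen}
$$
\Lambda=\prod_iv_i,\qquad v_i=S_{ii\cdot\{1,\ldots,i-1\}}/S_{ii\cdot\pi(i)}.
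$$
Condition on the observations of $X_1,\ldots,X_{i-1}$. By normal regression theory, $v_i$ has the distribution of $\xi/(\xi+\zeta)$, where $\xi$ and $\zeta$ are independent, $\xi$ is chi-square with $n-i$ degrees of freedom, and $\zeta$ is noncentral chi-square with $i-1-|\pi(i)|$ degrees of freedom. Under $H_G$ the noncentrality is zero.

Under $H_G$ the $v_i$ are thus independent with fixed distributions. By Basu's theorem $\Lambda$ is independent of $S_G$, so $\lambda_\alpha$ is constant. Under any $\Theta$, replace $v_N,v_{N-1},\ldots$ in turn by independent variables with their null distributions. No replacement increases the probability that the product is below $\lambda_\alpha$. Hence $E_\Theta\varphi_G\geq\alpha$.

(b) We derive a necessary condition for unbiasedness that is valid for any incomplete graph. Put
$$
J_G(S)=\det\big(\tr(S\Delta_aS\Delta_b)\big)_{a,b},
$$
where $a$ and $b$ run over the edges of $G$ and the diagonal pairs $\{i,i\}$. Up to a constant this is the determinant of the Isserlis matrix of $G$ \cite{RW}.

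\medskip\noindent
{\bf Lemma 4:} {\it Suppose that the levels at which $\varphi_G$ is unbiased accumulate in $(0,1)$. Then $\partial_e\ln J_G(S)=0$ for every $e\in F$ and every $S\in\PD$ whose inverse vanishes on $F$.}

\medskip\noindent
{\it Proof of Lemma 4:} The power of an unbiased test is minimal at every point of $H_G$. Differentiation in $\sigma^e$ and completeness give $E_0[(\varphi_G-\alpha)s_e|S_G]=0$ a.e., for each $e\in F$. With $\overline s=E_0(S_F|S_G)$, this says that
\begin{equation}\label{barycentre}
\int_{\Lambda>\lambda}(S_F-\overline s)\,\Lambda^K\,dS_F=0
\end{equation}
at $\lambda=\lambda_\alpha(S_G)$. Choose a sequence of distinct unbiased levels that converges in $(0,1)$. For almost every $S_G$, equation (\ref{barycentre}) then holds on a set of $\lambda$ that accumulates in $(0,1)$.

The left side of (\ref{barycentre}) is real analytic in $\lambda\in(0,1)$. Indeed, in polar coordinates around $\hat S_F$, the radius of $\{\Lambda=\lambda\}$ is jointly analytic in $\lambda$ and the direction, by the implicit function theorem. The integrand is analytic, and the sphere of directions is compact. So (\ref{barycentre}) holds for all $\lambda\in(0,1)$. Letting $\lambda\to1$ gives $\overline s=\hat S_F$. Integration against $\lambda^{\beta-K-1}d\lambda$ then gives
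\begin{equation}\label{moment}
\int(S_F-\hat S_F)\,\Lambda^\beta\,dS_F=0\qquad\mbox{for all }\beta>K .
\end{equation}

Put $x=S_F-\hat S_F$, $\ell=\ln\Lambda$ and $Q(S)=(-\partial_e\partial_f\ell)_{e,f\in F}$. Taylor's formula at $\hat S$ reads
$$
\ell=-\tfrac12x^TQx+\tfrac16\sum_{a,b,c\in F}\ell_{abc}\,x_ax_bx_c+O(|x|^4).
$$
Substitute $x=y/\sqrt\beta$. Laplace's method and the formula for fourth Gaussian moments give
$$
\lim_{\beta\to\infty}\beta\,\frac{\int x\Lambda^\beta dx}{\int\Lambda^\beta dx}=\tfrac12Q^{-1}w,\qquad
w_a=\sum_{b,c}\ell_{abc}(Q^{-1})_{bc}=-\partial_a\ln\det Q,
$$
with all derivatives evaluated at $\hat S$. By (\ref{moment}), $\partial_e\ln\det Q=0$ at $\hat S$ for $e\in F$. This holds for almost every $S_G$, and hence for every $S_G$ by continuity.

By (\ref{derivatives}), $Q$ is, up to a constant factor, the $F\times F$ block of the operator $Y\mapsto S^{-1}YS^{-1}$ on symmetric matrices. This operator has determinant $D^{-N-1}$ and inverse $Y\mapsto SYS$. Jacobi's identity for complementary minors gives, on all of $\PD$,
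$$
\det Q(S)=\mathrm{const}\cdot D^{-N-1}J_G(S).
$$
Since $\partial_eD=0$ at $\hat S$, the lemma follows. \hfill$\Box$

\medskip
Now let $v_0,1,2,\ldots,k$ be a chordless cycle of $G$, with $k\geq3$. The set $W=\{1,\ldots,k\}$ induces a path $G_W$, and $e=\{1,k\}$ belongs to $F$. For a vertex $v\notin W$, let $W_v$ be the set of its neighbours in $W$.

Consider block diagonal matrices $S$ with an arbitrary positive definite block $S_{WW}$ and the identity outside $W$. By the trace formula in (\ref{derivatives}), the matrix defining $J_G$ is then block diagonal. It has one block for the pairs inside $W$, one block for the edges from each $v\notin W$ to $W$, and a constant block for the pairs outside $W$. Thus
\begin{equation}\label{product}
J_G(S)=\mathrm{const}\cdot J_{G_W}(S_{WW})\prod_{v\notin W}\det S_{W_vW_v}.
\end{equation}

We differentiate in $s_e$ at $S_{WW}=(2^{-|i-j|})$. This is the covariance matrix of a Gaussian Markov chain, so $S^{-1}$ vanishes on $F$. The path is decomposable, so part (a) and Lemma 4 give $\partial_e\ln J_{G_W}=0$.

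A factor in the product in (\ref{product}) depends on $s_e$ only if $1,k\in W_v$. Its logarithmic derivative is then twice the $(1,k)$ entry of $(S_{W_vW_v})^{-1}$. This entry is zero if $W_v$ contains an interior vertex of the path, by the Markov property. It is negative if $W_v=\{1,k\}$, which is the case for $v=v_0$. Hence $\partial_e\ln J_G<0$, and Lemma 4 gives the first assertion of (b).

Finally, take a level at which $\varphi_G$ is biased. An unbiased admissible centered test would be similar, and so would equal $\varphi_G$ by Theorem 2(b). A UMP two-sided similar test would equal $\varphi_G$ by Theorem 2(a), and it would be unbiased by comparison with the constant test $\alpha$. Both are impossible. \hfill$\Box$

\medskip\noindent
{\bf Example.} Decomposability alone does not give the conclusion of Theorem 3. Take a complete graph on two disjoint sets $W_1$ and $W_2$ of four vertices each. Add a vertex $1$ joined to $W_1$ and a vertex $2$ joined to $W_2$. This graph is decomposable.

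Suppose that a UMP two-sided similar test exists at every level. By Theorem 2(a) it is $\varphi_G$. Fix $\theta\neq0$ and an alternative whose only nonzero entry on $F$ is $\sigma^{1,2}=-\theta$. The Neyman--Pearson lemma, applied given $S_G$ at all rational levels, shows that $E_0(\exp(\theta s_{1,2})|S_G,\Lambda)$ is nonincreasing in $\Lambda$ for almost every $S_G$.

Let $\langle\cdot\rangle_\beta$ denote the mean over a fibre with weight $D^\beta$, where $\beta>0$. Increasing $\beta$ makes $\Lambda$ stochastically larger and does not change the distribution given $\Lambda$. So $\langle\exp(\theta s_{1,2})\rangle_\beta$ is nonincreasing in $\beta$. By continuity this holds on every fibre.

On the fibre of the identity matrix,
$$
D=(1-|x|^2)(1-|y|^2)-s_{1,2}^2,\qquad x=S_{1W_2},\quad y=S_{2W_1}.
$$
Here $s_{1,2}$ is symmetric, so letting $\theta\to0$ shows that $\langle s_{1,2}^2\rangle_\beta$ is nonincreasing. On the other hand, $s_{1,2}^2$ is the product of the independent variables $(r^{1,2})^2$, $1-|x|^2$ and $1-|y|^2$. Their distributions are $Be(\frac12,\beta+1)$, $Be(\beta+\frac32,2)$ and $Be(\beta+\frac32,2)$. Therefore
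$$
\langle s_{1,2}^2\rangle_\beta=\frac{2\beta+3}{(2\beta+7)^2},
$$
which increases for $0<\beta<\frac12$. So at some level this graph has no UMP two-sided similar test.

\section{Concluding remarks}

By the Proposition, edges are easy to test after $\varphi_G$. For fixed $S_{-e}$, rejection of $H_G$ is the event $(r^e)^2>1-d_\alpha/D_e$. The optimal conditional $p$-value for $h_e$ after rejection is the usual partial correlation $p$-value divided by the null conditional probability of this event. Two questions remain open. We have not determined which decomposable graphs, beyond those of Theorem 3, have a UMP two-sided similar test at every level. We also do not know whether the isolated exceptional levels allowed in Theorem 4(b) ever occur.

\end{document}
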